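# Analytical lower bounds for a quadratic facility location problem, with order-optimal guarantees under capacity slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt and Singh derived a closed-form lower bound for a quadratic facility location model with binary variables. Their bound has no worst-case guarantee. For each integer $d\ge2$, we give an explicit bound that needs $d$ passes over the data and no optimization model. It is valid on every feasible instance and is never weaker than theirs. Apart from ties in the data, it is strictly stronger unless theirs is already exact. Suppose further that at least two facilities may be selected and that, for some $\delta\le1/2$, every user occupies at most a fraction $\delta$ of any facility, while the largest selectable facilities have a fraction $\delta$ of spare capacity. Then our bound determines the optimal saving (total capacity minus optimal value) within a factor $64m^{1/d}$, where $m$ is the number of facilities. For the earlier bound, this factor is unbounded even with two facilities. We also show that no valid $d$-pass formula that ignores the numbering of users and facilities can guarantee a factor below $m^{1/d}/(8d)$.

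*Keywords:* quadratic integer optimization, analytical bounds, worst-case guarantees, facility location models

## 1. Introduction

The subject of this article is the following model of Schmitt and Singh [9]:

$$z^*=\min_{x,y,u}\ \sum_{j\in J}C_j(1-u_j)^2 \tag{1a}$$

$$\text{s.t.}\quad C_ju_j=\sum_{i\in I}U_iP_{i,j}x_{i,j}\le C_j\qquad\forall j\in J \tag{1b}$$

$$\sum_{j\in J}y_j\le B \tag{1c}$$

$$\sum_{j\in J}x_{i,j}=1\qquad\forall i\in I \tag{1d}$$

$$x_{i,j}\le y_j,\quad x_{i,j},y_j\in\{0,1\}\qquad\forall i\in I,\ j\in J. \tag{1e}$$

User $i$ has demand $U_i>0$, facility $j$ has capacity $C_j>0$, and $P_{i,j}\in(0,1)$ discounts the demand of $i$ at $j$. The variables $y$ select at most $B$ facilities, the variables $x$ send every user to one of them, and $u_j$ is the resulting utilization. Throughout, $I\neq\emptyset$, $m=|J|\ge2$ and $B\in\{1,\dots,m\}$. We write

$$w_{i,j}=U_iP_{i,j},\qquad \bar w_i=\max_{j\in J}w_{i,j},\qquad D=\sum_{i\in I}\bar w_i,\qquad C=\sum_{j\in J}C_j,$$

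and let $C_L$ be the sum of the $B$ largest capacities.

Large instances of model (1) can exhaust the available memory before a solver starts. This led Schmitt and Singh [10, Theorem 1] to the analytical bound

$$z^*\ \ge\ \underline z_{SS}=\min\Big\{C+\frac{D^2}{C_L}-2D,\ \ C-D\Big\}. \tag{2}$$

They assume that model (1) and an auxiliary model are feasible; the second condition is equivalent to $D\le C_L$. The bound performs well in their experiments. However, it sees the matrix $P$ only through the number $D$, and it can equal zero when $z^*$ is almost $C$.

Our aim is a stronger analytical bound whose quality can be proved. We call $C$ minus the objective value of a solution its *saving*. The *ratio* of a lower bound $\underline z$ is $(C-\underline z)/(C-z^*)$, which is at least one and equals one when the bound is exact. We use this measure because no formula with a fixed number of passes can keep $\underline z/z^*$ away from zero (see Section 3). Our guarantee on the ratio needs the following strengthening of the condition $D\le C_L$. The validity of our bound does not need it.

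**Assumption 1.** *We have $B\ge2$, and there is $\delta\in(0,1/2]$ such that $w_{i,j}\le\delta C_j$ for all $i\in I$, $j\in J$, and $D\le(1-\delta)C_L$.*

For each $d\ge2$, we construct a formula $\underline z_d$ with $d$ nested passes over the rows and columns of $P$. Theorem 1 shows that $\underline z_{SS}\le\underline z_d\le z^*$ on every feasible instance, and that the ratio of $\underline z_d$ is at most $64m^{1/d}$ under Assumption 1. Theorem 2 shows that, for fixed $d$, this order is optimal among $d$-pass formulas that ignore the numbering of users and facilities.

To our knowledge, (2) is the best analytical bound previously available for model (1). Schmidt and Singh [8] prove that the model is NP-hard and develop heuristics, and [11] studies the curvature of an associated set function. Our proofs borrow several ideas from elsewhere. Pricing the assignment constraints is a classical Lagrangian technique [1]; our contribution is a formula for provably good prices. Geometrically growing variables that are frozen at saturation are common in distributed algorithms [4, 5], and trade-offs between rounds and quality are known for uncapacitated facility location [7]. Here we must also handle capacities, loads that depend on the facility, the budget (1c), and the requirement to assign every user. The proof of Theorem 2 adapts the indistinguishability method of Kuhn, Moscibroda and Wattenhofer [4].

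Section 2 defines the bound and proves Theorem 1 from four lemmas. Section 3 establishes the limits of analytical bounds. Section 4 gives examples, including one showing that the hypotheses of [10] alone allow no polynomial-time guarantee unless P = NP. Section 5 concludes.

## 2. An Analytical Lower Bound with a Guarantee

Let $(a)_+=\max\{a,0\}$, and let $\operatorname{top}_B(b_j)$ be the sum of the $B$ largest of the numbers $b_j$, $j\in J$. For a vector of prices $p\in\mathbb R^I_{\ge0}$, define

$$\theta_{i,j}=1-\frac{p_i}{2w_{i,j}},\qquad \omega_j(t)=\frac1{C_j}\sum_{i:\,\theta_{i,j}\ge t}w_{i,j},\qquad t_j=\Big(\max_{i\in I}\min\{\theta_{i,j},\omega_j(\theta_{i,j})\}\Big)_+,$$

$$h_j(p)=C_jt_j^2+\sum_{i\in I}\big(2(1-t_j)w_{i,j}-p_i\big)_+,\qquad G(p)=\sum_{i\in I}p_i+\operatorname{top}_B\big(h_j(p)\big). \tag{3}$$

We also use the coarser quantities

$$A_j(p)=\sum_{i\in I}(2w_{i,j}-p_i)_+,\qquad a_j(p)=\min\{C_j,A_j(p)\},\qquad \Gamma(p)=\sum_{i\in I}p_i+\operatorname{top}_B\big(a_j(p)\big).$$

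Since $a_j(0)\le\sum_ip_i+a_j(p)\le\Gamma(p)$ for every $j$, we have

$$\Gamma(p)\ge\Gamma(0)/B>0. \tag{4}$$

The first lemma shows that every price vector gives a lower bound.

**Lemma 1.** *Let $p\ge0$. Then $h_j(p)$ is the minimum over $t\in\mathbb R$ of*

$$\chi_j(t)=C_jt^2+\sum_{i\in I}\big(2(1-t)w_{i,j}-p_i\big)_+.$$

*In particular, $h_j$ is nonincreasing in $p$, and $0\le h_j(p)\le a_j(p)$. If model (1) is feasible, then $C-z^*\le G(p)\le\Gamma(p)$.*

*Proof.* The function $\chi_j(t)=C_jt^2+2\sum_iw_{i,j}(\theta_{i,j}-t)_+$ is convex. By its one-sided derivatives, $t$ is a minimizer if and only if

$$\frac1{C_j}\sum_{i:\,\theta_{i,j}>t}w_{i,j}\ \le\ t\ \le\ \omega_j(t). \tag{5}$$

Consider $t=t_j$. The right inequality is clear if $t_j=0$. Otherwise, some $i$ satisfies $t_j\le\theta_{i,j}$ and $t_j\le\omega_j(\theta_{i,j})\le\omega_j(t_j)$. If the left inequality failed, the user with the smallest $\theta_{i,j}>t_j$ would have $\min\{\theta_{i,j},\omega_j(\theta_{i,j})\}>t_j$, contradicting the definition of $t_j$. Thus $t_j$ is a minimizer, and $h_j(p)\le\min\{\chi_j(1),\chi_j(0)\}=a_j(p)$.

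In a feasible solution, facility $j$ saves $C_j(2u_j-u_j^2)$. Since $(u_j-t_j)^2\ge0$, equation (1b) gives

$$C_j(2u_j-u_j^2)\le C_jt_j^2+2(1-t_j)\sum_{i\in I}w_{i,j}x_{i,j}\le h_j(p)+\sum_{i\in I}p_ix_{i,j}.$$

Unselected facilities save nothing. Summing over the selected ones and using (1c) and (1d) shows that the saving is at most $G(p)$. □

We now specify the prices. Fix an integer $d\ge2$ and set

$$q=m^{1/d},\qquad r=\lceil d/2\rceil,\qquad V_0=0,\qquad V_s=q^{2s-1}/m\quad(1\le s\le r).$$

Thus $V_r=1$ for odd $d$, and $V_r=1/q$ for even $d$. Given a threshold $\tau>0$, start from $p^0=0$ and $v^0=F^0=0$. For $s=1,\dots,r$, put

$$e_j^s=\begin{cases}\min\Big\{V_s-V_{s-1},\ \dfrac{C_j-F_j^{s-1}}{A_j(p^{s-1})}\Big\}&\text{if }a_j(p^{s-1})>\tau,\\[2mm] 0&\text{otherwise,}\end{cases} \tag{6a}$$

$$v_j^s=v_j^{s-1}+e_j^s,\qquad F_j^s=F_j^{s-1}+e_j^sA_j(p^{s-1}), \tag{6b}$$

$$p_i^s=\max\Big(\{0\}\cup\Big\{2w_{i,j}:\ j\in J,\ \sum_{j':\,w_{i,j'}\ge w_{i,j}}v_{j'}^s\ge\frac1q\Big\}\Big). \tag{6c}$$

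Informally, $v_j^s$ measures how strongly facility $j$ competes for users. It grows until the facility is saturated or can contribute no more than $\tau$. The price of a user is a weighted quantile of that user's row. Finally, let

$$G_\tau=\begin{cases}G(p^{r-1})&\text{if $d$ is odd,}\\[1mm] \sum_{i\in I}p_i^r+\operatorname{top}_B\big(h_j(p^{r-1})\,\mathbf 1[v_j^r<V_r]\big)&\text{if $d$ is even.}\end{cases} \tag{7}$$

For $d=2$ and $d=3$, evaluating (7) requires only the round $s=1$ of (6). The next lemma compares these explicit prices with an arbitrary price vector.

**Lemma 2.** *If model (1) is feasible, then $C-z^*\le G_\tau$ for all $\tau>0$. Moreover, every $\pi\ge0$ with $q\Gamma(\pi)\le B\tau$ satisfies*

$$G_\tau\le(q+1)\Gamma(\pi)+B\tau.$$

*Proof.* By (6), the vectors $v^s$, $F^s$ and $p^s$ are nondecreasing in $s$, with $v_j^s\le V_s\le1$ and $F_j^s\le C_j$. If $e_j^s<V_s-V_{s-1}$, then $a_j(p^{s-1})\le\tau$ or $F_j^s=C_j$. Either condition persists and makes all later increments of $j$ zero. Hence

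$$v_j^r<V_r\ \Longrightarrow\ a_j(p^{r-1})\le\max\{\tau,F_j^r\}. \tag{8}$$

For the same reason, $e_j^s>0$ implies $v_j^{s-1}=V_{s-1}$, and so

$$v_j^s\le q^2v_j^{s-1}\qquad(2\le s\le r). \tag{9}$$

For odd $d$, the first claim is Lemma 1. For even $d$, if $v_j^r=V_r=1/q$, then (6c) gives $p_i^r\ge2w_{i,j}$ for all $i$, so $h_j(p^r)=0$. For every other $j$, we have $h_j(p^r)\le h_j(p^{r-1})$. Thus $G(p^r)\le G_\tau$, and Lemma 1 applies again.

For the second claim, write $\Pi=\sum_i\pi_i$, $T=\operatorname{top}_B(a_j(\pi))$ and $F=\sum_jF_j^r$, so that $\Gamma(\pi)=\Pi+T$. We proceed in four steps.

(i) *Decomposition into price levels.* For $\xi>0$, let

$$f_{i,j}(\xi)=\sum_{s=1}^re_j^s\,\mathbf 1\big[p_i^{s-1}<\xi\le2w_{i,j}\big],\qquad c_i^s(\xi)=\sum_{j:\,2w_{i,j}\ge\xi}v_j^s.$$

By (6b), $\sum_i\int_0^\infty f_{i,j}(\xi)\,d\xi=F_j^r$. By (6c), $c_i^s(\xi)\ge1/q$ holds if and only if $\xi\le p_i^s$. We claim that

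$$\sum_{j\in J}f_{i,j}(\xi)\le q\quad\text{for }\xi>0,\qquad\quad\sum_{j\in J}f_{i,j}(\xi)\ge\frac1q\quad\text{for }0<\xi\le p_i^r. \tag{10}$$

Let $s\le r$ be the largest index with $p_i^{s-1}<\xi$. Then $\sum_jf_{i,j}(\xi)=c_i^s(\xi)$. If $s=1$, this is at most $mV_1=q$. If $s\ge2$, then by (9) it is at most $q^2c_i^{s-1}(\xi)<q$. If $\xi\le p_i^r$, the maximality of $s$ gives $\xi\le p_i^s$, and hence $c_i^s(\xi)\ge1/q$. This proves (10).

(ii) *The levels above $\pi$.* Let

$$Q=\sum_{j\in J}\sum_{i\in I}\int_{\pi_i}^\infty f_{i,j}(\xi)\,d\xi,\qquad \eta_j=\max\{v_j^r,F_j^r/C_j\}\in[0,1].$$

Since $f_{i,j}(\xi)\le v_j^r\,\mathbf 1[\xi\le2w_{i,j}]$, facility $j$ contributes at most $\min\{F_j^r,v_j^rA_j(\pi)\}\le\eta_ja_j(\pi)$ to $Q$. A positive increment $e_j^s$ requires both $A_j(p^{s-1})>\tau$ and $C_j>\tau$. Therefore $\eta_j\le F_j^r/\tau$.

Put $\lambda=\max\{1,F/(B\tau)\}$. The numbers $\eta_j/\lambda$ lie in $[0,1]$ and sum to at most $B$, so $Q\le\lambda T$. The first part of (10) gives $F\le q\Pi+Q$. If $\lambda>1$, then

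$$B\tau=F/\lambda\le q\Pi/\lambda+T<q(\Pi+T),$$

where the last step uses $q>1$ and $\Pi+T>0$. This contradicts the hypothesis. Hence $\lambda=1$, and

$$Q\le T,\qquad F\le q\Pi+T. \tag{11}$$

(iii) *The price terms.* The second part of (10) gives $\sum_i(p_i^r-\pi_i)_+\le qQ$. By (11), $\sum_ip_i^{r-1}\le\sum_ip_i^r\le\Pi+qT$.

(iv) *The facility terms.* Every argument of $\operatorname{top}_B$ in $G_\tau$ is at most $\tau+F_j^r$. If $v_j^r<V_r$, this follows from (8) and Lemma 1. If $v_j^r=V_r$ and $d$ is even, the argument is zero. If $v_j^r=V_r$ and $d$ is odd, then $v_j^r=1$, and (6b) gives $F_j^r\ge A_j(p^{r-1})\ge h_j(p^{r-1})$.

Combining (iii), (iv) and (11), we obtain $G_\tau\le\Pi+qT+B\tau+F\le(q+1)(\Pi+T)+B\tau$. □

It remains to relate $\Gamma$ to the optimal saving. A *relaxed solution* selects exactly $B$ facilities and assigns some of the users to them, disregarding capacities. If the selected facility $j$ receives load $\ell_j=\sum_iw_{i,j}x_{i,j}$, the value of the relaxed solution is $\sum_j\psi_j(\ell_j)$, where

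$$\psi_j(\ell)=C_j-C_j\big((1-\ell/C_j)_+\big)^2.$$

The function $\psi_j$ is concave and nondecreasing, with $\psi_j(0)=0$. For $\ell\le C_j$, it equals the saving of facility $j$ and is at least $\ell$. Let $W$ be the largest value of a relaxed solution. The next proof uses proportional shares as prices, a standard device for fractionally subadditive functions; see, e.g., [2].

**Lemma 3.** *Under Assumption 1, there is $\pi\ge0$ with $\Gamma(\pi)\le6W$.*

*Proof.* Take an optimal relaxed solution, with selected set $S$. Let $W_j=\psi_j(\ell_j)$ for $j\in S$, and $W_j=\min_{j'\in S}W_{j'}$ for $j\notin S$. Then $\operatorname{top}_B(W_j)=W$. Put $\mu_i=W_jw_{i,j}/\ell_j$ if $i$ is assigned to $j$, and $\mu_i=0$ if $i$ is unassigned. Then $\sum_i\mu_i=W$.

Fix $j\in J$ and $I'\subseteq I$, and modify the solution as follows. First withdraw the users in $I'$; by concavity, this loses at most $\sum_{i\in I'}\mu_i$. Next, empty $j$ if $j\in S$, and otherwise select $j$ in place of the least valuable facility of $S$. This loses at most a further $W_j$. Finally, assign $I'$ to $j$. By optimality,

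$$W_j\ge\psi_j\Big(\sum_{i\in I'}w_{i,j}\Big)-\sum_{i\in I'}\mu_i. \tag{12}$$

Let $\pi=3\mu$ and $I_0=\{i:2w_{i,j}>3\mu_i\}$. There are two cases.

(i) If $\sum_{i\in I_0}w_{i,j}\le C_j$, then (12) with $I'=I_0$ gives $W_j\ge\sum_{i\in I_0}(w_{i,j}-\mu_i)\ge A_j(\pi)/3$.

(ii) Otherwise, since every $w_{i,j}\le C_j/2$, some $I'\subseteq I_0$ has load $uC_j$ at $j$ with $u\in[1/2,1]$. Then (12) gives $W_j\ge C_j(2u-u^2-2u/3)\ge C_j/3$.

In both cases $a_j(\pi)\le3W_j$. Hence $\Gamma(\pi)\le3W+3W$. □

**Lemma 4.** *Under Assumption 1, model (1) is feasible and $C-z^*\ge(1-\delta^2)(1-1/B)W$.*

*Proof.* Call a facility *nearly full* if its utilization lies in $(1-\delta,1]$. Such a facility saves more than $(1-\delta^2)C_j$. Start from an optimal relaxed solution with selected set $S$. From every overloaded facility, withdraw users one at a time until its capacity is respected. These facilities become nearly full, so the value remains at least $(1-\delta^2)W$.

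While some user is unassigned, we repeat the following step. If that user fits into a selected facility, we assign it there. Otherwise, every facility in the currently selected set $S'$ is nearly full, so

$$(1-\delta)\sum_{j\in S'}C_j<D\le(1-\delta)C_L.$$

Hence some unselected facility is strictly larger than the smallest facility in $S'$. We exchange the two, and the users of the removed facility become unassigned.

Each exchange strictly increases the selected capacity, so the process ends with a feasible solution. If no exchange occurs, its saving is at least $(1-\delta^2)W$. Otherwise, the $B-1$ facilities retained in the last exchange stay nearly full. Their total capacity is at least $(1-1/B)\sum_{j\in S}C_j\ge(1-1/B)W$, and the claim follows. □

Our main result combines the four lemmas.

**Theorem 1.** *Let $d\ge2$ and assume that model (1) is feasible. Let $\bar u=\min\{1,D/C_L\}$, $\bar p_i=2(1-\bar u)\bar w_i$ and $\tau_l=q2^{-l}\Gamma(0)/B$. Define*

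$$\underline z_d=C-\min\big\{G(\bar p),\ G_{\tau_0},\ G_{\tau_1},\ \dots,\ G_{\tau_{\lfloor\log_2B\rfloor}}\big\}. \tag{13}$$

*(i) We have $\underline z_{SS}\le\underline z_d\le z^*$.*

*(ii) If $D>C_L$, then $\underline z_{SS}<\underline z_d$. If $D<C_L$ and every row of $P$ has a unique largest entry, then $\underline z_{SS}<\underline z_d$ unless $\underline z_{SS}=z^*$.*

*(iii) Under Assumption 1,*

$$\frac{C-\underline z_d}{C-z^*}\ \le\ \frac{6(3m^{1/d}+1)}{(1-\delta^2)(1-1/B)}\ \le\ 64\,m^{1/d}.$$

*Proof.* (i) Lemmas 1 and 2 give $\underline z_d\le z^*$. At the prices $\bar p$, we have $h_j(\bar p)\le\chi_j(\bar u)=\bar u^2C_j$. Therefore

$$G(\bar p)\le2(1-\bar u)D+\bar u^2C_L. \tag{14}$$

If $D\le C_L$, the right-hand side equals $2D-D^2/C_L=C-\underline z_{SS}$. If $D>C_L$, it equals $C_L<D=C-\underline z_{SS}$. This proves (i) and the first claim of (ii).

(ii) Suppose that $D<C_L$, that the row maxima are unique, and that $\underline z_d=\underline z_{SS}$. Then (14) is an equality. Hence there is a set $S$ of $B$ facilities with total capacity $C_L$ such that $h_j(\bar p)=\chi_j(\bar u)$ for all $j\in S$.

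Since $\bar u<1$, the number $\theta_{i,j}=1-(1-\bar u)\bar w_i/w_{i,j}$ is at least $\bar u$ exactly when $w_{i,j}=\bar w_i$. Let $D_j$ be the sum of $\bar w_i$ over these users. By (5), $D_j\ge\bar uC_j$ for $j\in S$. By uniqueness, $\sum_{j\in J}D_j=D=\bar uC_L$. It follows that $D_j=\bar uC_j$ on $S$ and $D_j=0$ elsewhere.

Sending every user to the facility attaining its row maximum is thus feasible. This solution saves $(2\bar u-\bar u^2)C_L=C-\underline z_{SS}$, so $z^*=\underline z_{SS}$.

(iii) We first show, without Assumption 1, that

$$C-\underline z_d\le(3q+1)\Gamma(\pi)\qquad\text{for all }\pi\ge0. \tag{15}$$

We may suppose that $\Gamma(\pi)\le\Gamma(0)$, since otherwise we can replace $\pi$ by $0$. Let $l\ge0$ be the largest integer with $2^{-l}\Gamma(0)\ge\Gamma(\pi)$. By (4), $l\le\log_2B$. Also, $q\Gamma(\pi)\le B\tau_l<2q\Gamma(\pi)$. Lemma 2 now gives (15).

Combining (15) with Lemmas 3 and 4 yields the first inequality of (iii). The second follows from $(1-\delta^2)(1-1/B)\ge3/8$ and $3q+1\le4q$. □

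The formula (13) does not involve $\delta$. By sorting one row or column at a time, it can be evaluated with $O(d\,|I|\,m\log(|I|m)\log(2B))$ arithmetic operations and comparisons. Beyond read access to the data, it stores only $O(|I|+m)$ numbers. It therefore shares the main advantage of (2): model (1) is never generated.

We record two consequences. The second needs no capacity slack and compares (13) with the best Lagrangian bound of the form (3).

**Corollary 1.** *(i) Under Assumption 1, the ratio of $\underline z_d$ is at most $112$ whenever $d\ge\max\{2,\log_2m\}$.*

*(ii) On every feasible instance, $C-\underline z_d\le12\,m^{1/d}\inf_{p\ge0}G(p)$.*

*Proof.* Part (i) is Theorem 1(iii) with $q\le2$. For (ii), fix $p\ge0$. If $t_j\ge2/3$, then $h_j(p)\ge C_j/3$. If $t_j<2/3$, then $h_j(p)\ge A_j(3p)/3$. Hence $\Gamma(3p)\le3G(p)$, and (15) applies. □

## 3. The Limits of Analytical Bounds

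To ask whether Theorem 1 can be improved, we need a definition of a formula. Ours allows arbitrary functions and restricts only how the matrix $P$ is read.

A *$d$-pass formula* attaches a label to every user and facility, initially $U_i$ and $C_j$. In one pass, all labels are updated simultaneously. The new label of user $i$ is a function of its old label and of the multiset of pairs $(P_{i,j},\text{label of }j)$, $j\in J$. Facilities are updated in the same way from their columns. These functions may also depend on $B$ and on the multisets of all current user labels and facility labels. After $d$ passes, the output is a function of $B$ and these two multisets. Labels may be arbitrary objects, but the numbering of users and facilities is not available. The formula is *valid* if its output is at most $z^*$ whenever Assumption 1 holds.

The bound (2) is a one-pass formula, and $\underline z_d$ is a $d$-pass formula. Indeed, pass $2s-1$ computes $A_j(p^{s-1})$ and $h_j(p^{s-1})$, and pass $2s$ computes $p^s$, for all thresholds at once. The term $G(\bar p)$ needs two passes.

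Our instances come from bipartite graphs with $m$ vertices on each side. Fix $\delta\in(0,1/2]$ and let $n=\lceil(1-\delta)/\delta\rceil$. Every right vertex becomes a facility with $C_j=1$, and every left vertex becomes $n$ users with $U_i=1$. Set $B=m$. Let $P_{i,j}=(1-\delta)/n$ along edges, and $P_{i,j}=(1-\delta)/(nm)$ otherwise. This instance satisfies Assumption 1.

**Lemma 5.** *If the graph has a matching of size $\nu$, then $C-z^*\ge(1-\delta^2)\nu$. If it has a vertex cover with $\kappa$ vertices on each side, then $C-z^*\le3\kappa+2$.*

*Proof.* Extend the matching to a bijection between the two sides and assign the users accordingly. This is feasible, and $\nu$ facilities have utilization $1-\delta$.

For the second claim, the facilities in the cover save at most $\kappa$. Together, the other facilities receive load at most $\kappa$ from users in the cover, and at most $1$ from all other users. They save at most twice their load. □

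**Theorem 2.** *Let $d\ge2$ and $k\ge2d$ be integers, and let $\delta\in(0,1/2]$. There is an instance with $k\le m\le(k+d)^d$ that satisfies Assumption 1 with this $\delta$, and on which every valid $d$-pass formula has ratio at least*

$$\frac{3k}{16d}\ \ge\ \frac{m^{1/d}}{8d}.$$

*Proof.* We construct two graphs whose instances have very different savings but receive the same output.

(i) *The graphs.* Let $\Delta_0=1$, $\Delta_1=k$, and

$$\Delta_{s+1}=(k+s-1)(\Delta_s-\Delta_{s-1})\qquad(1\le s\le d-1).$$

Since $k\ge4$, induction gives $2\Delta_{s-1}\le\Delta_s\le(k+d)^s$. A *block* is a set of $N=\Delta_{d-1}$ vertices. Two blocks can be joined by a regular bipartite graph of any degree up to $N$, for example a circulant one.

The left side consists of a set $X$ of $k$ blocks and of further blocks $H_0,\dots,H_{d-1}$. Thus $m=(k+d)N\le(k+d)^d$. Put $Z_{-1}=X$ and $Z_s=X\cup H_0\cup\dots\cup H_s$. The right side is a copy, marked by primes. We build graphs $\mathcal G^+$ and $\mathcal G^-$ in stages.

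- In stage $0$ of $\mathcal G^+$, join each block of $X$ to its copy by a perfect matching, and join $H_0$ to $H_0'$ by a $k$-regular graph.
- In stage $0$ of $\mathcal G^-$, join each block of $X$ to $H_0'$, and each block of $X'$ to $H_0$, by a perfect matching.
- In stage $s=1,\dots,d-1$ of both graphs, join each block of $Z_{s-2}$ to $H_s'$, and each block of $Z_{s-2}'$ to $H_s$, by a $(\Delta_s-\Delta_{s-1})$-regular graph.

The edges between $Z_s$ and $Z_s'$ are exactly those of stages $0,\dots,s$. Since $Z_{s-2}$ has $k+s-1$ blocks, induction on $s$ shows that, in both graphs,

$$\text{each vertex of }Z_{s-1}\text{ has }\Delta_s\text{ neighbors in }Z_s',\text{ and each vertex of }H_s\text{ has }\Delta_{s+1}. \tag{16}$$

The same holds with the sides exchanged.

(ii) *The outputs agree.* For $0\le t\le d$, put $s=d-1-t$, and call the sets $Z_s,H_{s+1},\dots,H_{d-1}$ and their copies the *$t$-cells*. We claim that, for $t<d$, the number of neighbors of a vertex in each $t$-cell depends only on the $(t+1)$-cell of that vertex, and is the same in both graphs.

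By symmetry, consider a left vertex. If it lies in $Z_{s-1}$, it has $\Delta_s$ neighbors in $Z_s'$ by (16), and $\Delta_l-\Delta_{l-1}$ neighbors in $H_l'$ for each $l>s$. If it lies in $H_s$, it has $\Delta_{s+1}$ neighbors in $Z_s'$. All remaining counts concern a vertex of a single block $H_l$, $l\ge s$, and edges of stages after $s$. These edges are common to both graphs and regular between blocks. The claim follows.

Initially, labels are constant on each side. By the claim and induction, the labels after $t$ passes are constant on each $t$-cell and agree in the two instances. Here we use that cell sizes and neighbor counts also determine the counts of non-neighbors. Consequently, the formula returns the same value $\underline z$ on both instances.

(iii) *The savings differ.* The graph $\mathcal G^+$ has a matching of size $kN$. By validity and Lemma 5,

$$C-\underline z\ge(1-\delta^2)kN\ge3kN/4.$$

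In $\mathcal G^-$, the blocks $H_s$ and $H_s'$ cover every edge, so $C-z^*\le3dN+2\le4dN$. The ratio on this instance is therefore at least $3k/(16d)$. Finally, $k\ge\frac23(k+d)\ge\frac23m^{1/d}$. □

Theorems 1 and 2 together give the following.

**Corollary 2.** *For every fixed $d\ge2$, the best worst-case ratio of a valid $d$-pass formula, over instances with at most $m$ facilities that satisfy Assumption 1, is $\Theta(m^{1/d})$.*

The construction also explains our use of the saving. For $k>3d$, step (iii) shows that the instance of $\mathcal G^-$ has $\underline z/z^*\le(d+\delta^2k)/(k-3d)$. This is arbitrarily small for small $\delta$ and large $k$.

Some closed forms, such as $\sum_{j,j'}(\sum_iP_{i,j}P_{i,j'})^2$, use several indices at once and are not $d$-pass formulas. To include them, define an *expression* as any finite composition of the data $B,U_i,C_j,P_{i,j}$, equality tests between indices, arbitrary functions, and aggregations. An aggregation lets one index run over $I$ or $J$ and applies an arbitrary function to the resulting multiset of values.

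Under Assumption 1, Theorem 1 provides an expression with ratio $O(m^\varepsilon)$ for each $\varepsilon>0$. No single expression achieves this for all $\varepsilon$. The proof combines Margulis's construction of graphs without short cycles [6] with the standard locality argument for aggregate logics [3].

**Corollary 3.** *For every valid expression, there are $\varepsilon>0$ and instances satisfying Assumption 1, with arbitrarily large $m$, on which its ratio is at least $m^\varepsilon$.*

*Proof.* Let $b$ be the nesting depth of the aggregations. Put $\rho_0=0$, $\rho_{t+1}=3\rho_t+1$ and $d=\rho_b+2$. Take $\delta=1/2$, so that each left vertex is a single user. Take the graphs $\mathcal G^\pm$ for a large $k$, and number the edges of each by $1,\dots,E$.

The matrix $R=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose freely generate a free group (see [6]). Hence so do the matrices $M_e=R^eR^{\mathsf T}R^{-e}$, $1\le e\le E$. A nonempty reduced word of length at most $2d+2$ in these matrices is not the identity, and its entries have size $E^{O(d)}$. For a suitable integer $K=E^{O(d)}$, no such word is the identity modulo $K$.

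We lift both graphs. Replace every vertex $x$ by the pairs $(x,\gamma)$, $\gamma\in SL_2(\mathbb Z/K\mathbb Z)$. Replace edge $e$, from $x$ on the left to $y$ on the right, by all edges from $(x,\gamma)$ to $(y,\gamma M_e)$. The lifts have no cycle of length at most $2d+2$. The ball of radius $d$ around $(x,\gamma)$ is therefore the tree of non-backtracking walks of length at most $d$ from $x$.

This tree is the same for both graphs. Indeed, by step (ii) above and induction on $t$, the depth-$t$ subtree below a vertex is determined by the $t$-cells of that vertex and its parent. Thus, for each $\rho\le d$, the lifts have equally many $\rho$-balls of each isomorphism type. Here and below, isomorphisms preserve sides and distinguished vertices.

We claim that a subexpression of depth at most $t\le b$ takes the same value at two index tuples, one from each lift, whose $\rho_t$-neighborhoods are isomorphic. This is clear for $t=0$. For the step to $t+1$, let $\rho=\rho_t$. The isomorphism of the $(3\rho+1)$-neighborhoods pairs the vertices within distance $2\rho+1$ of the tuples and preserves their $\rho$-balls. By counting, the remaining vertices can also be paired so that their $\rho$-balls are isomorphic. Those balls are disjoint from, and not adjacent to, the $\rho$-neighborhoods of the tuples. Appending paired vertices therefore always gives tuples with isomorphic $\rho$-neighborhoods. Each aggregation sees the same multiset in both lifts, which proves the claim.

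Taking empty tuples, we see that the two outputs agree. Lifting multiplies the sizes of the matching and of the cover by the same factor, which is at most $K^4$. As in step (iii), the ratio on the lift of $\mathcal G^-$ is at least $3k/(16d)$, while now $m=k^{O(d^2)}$. Letting $k$ grow proves the result. □

## 4. Examples

**Comparison with the earlier bound.** Take $m=B=2$ and $n\ge4$ users with $U_i=2$, $P_{i,1}=1/2$ and $P_{i,2}=1/(2n)$. Let $C_1=2$ and $C_2\ge n-2$. Then $D=n\le C_L$ and $a_1(0)=a_2(0)=2$.

Since $\tau_0=2q>2$, all increments in (6) vanish at this threshold. Hence $G_{\tau_0}=G(0)\le4$ and $\underline z_d\ge C-4$. Sending two users to the first facility and the others to the second is feasible and saves at least $4-5/n$. Since $\underline z_{SS}\le C-n$, we obtain

$$z^*-\underline z_d\le\frac5n,\qquad\text{whereas}\qquad z^*-\underline z_{SS}\ge n-4.$$

For $C_2=n-2$, we have $\underline z_{SS}=0$, although $C=n$ and $z^*\ge n-4$. For $C_2=2n$, Assumption 1 holds with $\delta=1/2$, and the ratio of $\underline z_{SS}$ is at least $n/4$.

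**The role of the prices (6).** The simple prices $0$ and $\bar p$ do not suffice for Theorem 1(iii). Use the construction preceding Lemma 5 with $\delta=1/2$. Let one vertex on each side be adjacent to the whole opposite side, with no other edges. Then $G(0)\ge3m/4$ and $G(\bar p)\ge\sum_i\bar p_i=m/2$.

Now price the distinguished user at $1$ and every other user at $1/m$. This gives $\Gamma(\pi)\le3$, so (15) yields $C-\underline z_d\le12m^{1/d}$.

**The need for an additional assumption.** Under the hypotheses of [10] alone, no polynomial-time lower bound has a bounded ratio, even for $m=4$, unless P = NP. Let integers $s_1,\dots,s_n\ge2$ with sum $2S$ be an instance of the NP-complete problem PARTITION, and let $K>2S$. Take $B=4$ and capacities $(S,S,K,1)$. User $i\ge1$ has $w_{i,j}=s_i$ at every facility. An additional user $0$ has $w_{0,4}=1$ and $w_{0,j}=K$ for $j\le3$. These loads are realized by $U_i=2\bar w_i$ and $P_{i,j}=w_{i,j}/U_i$.

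We have $D=K+2S\le C_L$. The model is feasible, since user $0$ can go to facility $4$ and all others to facility $3$. If a partition exists, user $0$ can fill facility $3$, and the saving is at least $K$. Otherwise, user $0$ must go to facility $4$, and the saving is at most $4S+2$. A bound with ratio at most $\alpha$ would therefore decide PARTITION once $K>\alpha(4S+2)$.

## 5. Conclusions

The formulas $\underline z_d$ dominate the bound of Schmitt and Singh on every feasible instance and still avoid generating an optimization model. Under Assumption 1, they determine the optimal saving within a factor $64m^{1/d}$, and within a constant factor after logarithmically many passes. For fixed $d$, no valid $d$-pass formula has a better order.

These are worst-case results. We have not optimized the constants or tested the bound on the data of [9]. It would be useful to close the gap of order $d$ between Theorems 1 and 2, and to find the weakest replacement for Assumption 1 that still permits a guarantee.

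## References

[1] Cornuéjols, G., Fisher, M.L., Nemhauser, G.L., 1977. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. Management Science 23, 789–810.

[2] Feige, U., 2009. On maximizing welfare when utility functions are subadditive. SIAM Journal on Computing 39, 122–142.

[3] Hella, L., Libkin, L., Nurmonen, J., Wong, L., 2001. Logics with aggregate operators. Journal of the ACM 48, 880–907.

[4] Kuhn, F., Moscibroda, T., Wattenhofer, R., 2016. Local computation: Lower and upper bounds. Journal of the ACM 63, Article 17. arXiv:1011.5470.

[5] Kuhn, F., Wattenhofer, R., 2005. Constant-time distributed dominating set approximation. Distributed Computing 17, 303–310.

[6] Margulis, G.A., 1982. Explicit constructions of graphs without short cycles and low density codes. Combinatorica 2, 71–78.

[7] Moscibroda, T., Wattenhofer, R., 2005. Facility location: Distributed approximation, in: Proceedings of the 24th ACM Symposium on Principles of Distributed Computing, pp. 108–117.

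[8] Schmidt, M., Singh, B. The balanced facility location problem: Complexity and heuristics. INFORMS Journal on Computing. doi:10.1287/ijoc.2024.0693.

[9] Schmitt, C., Singh, B., 2024. Quadratic optimization models for balancing preferential access and fairness: Formulations and optimality conditions. INFORMS Journal on Computing. doi:10.1287/ijoc.2022.0308.

[10] Schmitt, C., Singh, B., 2024. An analytical lower bound for a class of minimizing quadratic integer optimization problems. Preprint, Optimization Online. Journal version: Schmitt-Engel, C., Singh, B., 2026. Discrete Applied Mathematics 380, 672–683. doi:10.1016/j.dam.2025.10.040. Theorem numbering follows the preprint.

[11] Supermodularity, curvature, and convex relaxations in a class of quadratic binary optimization problems. Preprint, Optimization Online. https://optimization-online.org/?p=32538.
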